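# The Approximation Threshold of Network Cournot Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Network Cournot Competition (NCC), firms choose quantities in the markets to which a bipartite graph gives them access. Each firm pays a convex cost that depends on its whole vector of quantities and vanishes at zero. Linear prices make this a potential game, whereas concave nonlinear prices make equilibrium computation PPAD-hard. We ask what fraction of its best-response profit a polynomial-time algorithm can guarantee to every firm.

We answer this exactly in terms of the slopes of the prices. Suppose that within each market the slope of the price varies by a factor of at most $\kappa$. Maximizing one concave potential gives an equilibrium up to the factor
$$\alpha^*(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
For every $\kappa>1$, achieving any smaller factor is PPAD-hard, even with concave prices on networks of bounded degree. For concave prices with no bound on the slope ratio, we construct a second concave potential, which achieves the factor $k$ when at most $k$ firms share a market. For large $k$, the factor $k^c$ is PPAD-hard, where $c>0$ is an absolute constant. In particular, every constant factor is PPAD-hard for general concave prices. Our algorithms take explicitly given games, incur an additional additive error $\varepsilon$, and run in time polynomial in the input size and $\log(1/\varepsilon)$.

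## 1 Introduction

Suppliers of gas, water or electricity reach their customers through a network, and meet different rivals in different regions. Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant [1] studied this situation as a game on a bipartite graph of firms and markets. Each firm chooses how much to sell in each adjacent market, each price falls with the total supply, and a firm's cost ties its markets together. They asked for which prices and costs an equilibrium can be computed efficiently.

For linear prices they showed that it suffices to maximize a concave potential function. For nonlinear prices they observed that no single function captures the incentives of all firms, and they gave an algorithm that requires marginal revenue to be monotone. Hajiaghayi and Mahdavi [11] recently showed that some such restriction is needed: the problem is PPAD-hard already for concave prices of degree four.

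This does not tell us whether firms can reach a reasonably stable outcome. A firm that earns 97% of what it could earn may well stay where it is, while one that earns 1% will not. Call a profile an *$\alpha$-approximate equilibrium* if every firm earns at least a $1/\alpha$ fraction of its best-response profit. We determine the best $\alpha$ attainable in polynomial time as a function of how much the slopes of the prices vary, assuming that PPAD is intractable. The optimal algorithm turns out to be the potential method, applied to games that have no exact potential.

### 1.1 Example

Three small scenarios show where the threshold comes from. All of them use the slopes $1$ and $4$, for which $\alpha^*(4)=9/8$.

**Scenario 1.** A monopolist with no costs faces the price $1-q$. It observes the price correctly, but behaves as if the slope were $2$. It therefore expands until the price equals $2q$, which gives $q=1/3$ and profit $2/9$. The optimal profit is $1/4$, larger by the factor $9/8$.

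**Scenario 2.** The same firm faces the price $1-4q$. It chooses $q=1/6$ and earns $1/18$. The optimal profit is $1/16$, again larger by the factor $9/8$. Thus one fictitious slope serves for both prices. Firms that all use a fixed fictitious slope jointly maximize a concave function.

**Scenario 3.** A firm with constant marginal cost sells $x$ units in a large market and currently earns a margin of $1$ per unit. The price has a flat part of slope $1$ and a steep part of slope $4$. Far from the kink, on the part with slope $\beta$, the firm's best-response profit is $(1+\beta x)^2/(4\beta)$.

- If this is at most $\frac{25}{24}x$, then $x\ge 2/3$ on the flat part and $x\le 3/8$ on the steep part.
- The two ranges stay disjoint for every factor below $9/8$. At $9/8$ they meet, at $x=1/2$.

So below the threshold, a firm's quantity reveals which part of the price curve its market is on. Our reduction amplifies this signal into a logic gate.

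### 1.2 Related Work

Bimpikis, Ehsani and İlkılıç [4] study the structure of Cournot equilibria on networks when costs depend on total production. Harks and Timmermans [13] compute exact equilibria for affine prices and quadratic costs of this kind. Hajiaghayi and Mahdavi [11] give a polynomial-time algorithm for concave polynomial prices and convex polynomial costs of total production. For convex quadratic costs of the whole quantity vector, they determine which degrees and market sizes make the problem PPAD-hard. Their boundary is that of monotonicity, which is also studied by Harks [12]. These theorems concern small additive errors. They do not decide whether, for instance, half of the best-response profit can always be guaranteed.

That Cournot equilibria maximize a single function in special cases goes back to Bergstrom and Varian [3] and Slade [19]; see also Monderer and Shapley [14]. Approximate potentials are a standard source of approximate equilibria in weighted congestion games, as in Chen and Roughgarden [5]. Skopalik and Vöcking [18] show that in discrete congestion games every constant factor is PLS-hard. Exact thresholds for additive approximation are known for two-action graphical games [10]. The expression inside our second potential also appears in decreasing serial cost sharing [8], a variant of the rule of Moulin and Shenker [15].

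Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [9]. It passes through inverting threshold gates like those of Papadimitriou and Peng [16]. Using auxiliary traders to pin down prices is an idea from the hardness of market equilibria [6, 7]. Using a cost function to tie a firm's deliveries to one strategic variable appears in [11]. The new ingredient is the amplifier of Scenario 3, which works all the way up to the threshold.

### 1.3 Results and techniques

We say that a profile is an *$(\alpha,\varepsilon)$-equilibrium* if every firm earns at least $1/\alpha$ times its best-response profit, minus $\varepsilon$. Throughout, prices are nonincreasing, and costs are convex and vanish at zero. Games are given explicitly, as described in Section 2, and "efficiently" means in time polynomial in the input size and $\log(1/\varepsilon)$. Put
$$h(t)=\frac{(1+t)^2}{4t},\qquad\text{so that}\qquad \alpha^*(\kappa)=h(\sqrt\kappa).$$
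Note that $h(t)=h(1/t)$ and that $h$ is increasing for $t\ge1$.

| Price functions | Factor achieved | PPAD-hard factor | Technique |
|---|---|---|---|
| Slope ratio at most $\kappa$ | $\alpha^*(\kappa)$ | every $1\le\alpha<\alpha^*(\kappa)$ | Potential with a fictitious slope |
| Concave, at most $k$ firms per market | $k$ | $k^c$, for large $k$ | Serial potential |
| Concave polynomials of degree at most $r$ | $O(r^4)$ | $r^c$, for large $r$ | Monotone variational inequality |

The first row is tight and is our main result. In the other two rows, $c>0$ is a small absolute constant, and we do not determine the optimal exponent.

#### The threshold

A price has *slope ratio at most $\kappa$* if, for some $\beta>0$, all its difference quotients on the feasible range lie in $[-\kappa\beta,-\beta]$. The number $\beta$ may differ between markets.

**Theorem 1.** *If every price has slope ratio at most $\kappa$, then an $(\alpha^*(\kappa),0)$-equilibrium exists. Given the slope bounds, an $(\alpha^*(\kappa),\varepsilon)$-equilibrium can be computed efficiently. The prices need not be concave.*

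For example, $\alpha^*(2)<1.031$ and $\alpha^*(9)=4/3$. For $\kappa=1$ we recover the potential of [1].

**Theorem 2.** *Fix $\kappa>1$ and $1\le\alpha<\alpha^*(\kappa)$. There is a constant $\varepsilon>0$ for which computing an $(\alpha,\varepsilon)$-equilibrium is PPAD-hard, even if:*

1. *the prices are positive and concave, with slope ratio at most $\kappa$;*
2. *the costs are nondecreasing and piecewise linear, and the strategy sets are boxes;*
3. *each firm has at most four markets, and each market has a bounded number of firms.*

*The prices can be taken piecewise linear with at most two pieces, or polynomial of bounded degree. The bounds depend only on $\kappa$ and $\alpha$.*

#### General concave prices

A concave price may have an unbounded slope ratio. We can still give guarantees in terms of the two parameters of [11], market size and degree.

**Theorem 3.** *Suppose that all prices are concave.*

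*(a) If each market has at most $k$ firms, where $k\ge2$, then a $(k,\varepsilon)$-equilibrium can be computed efficiently.*

*(b) If the prices are twice continuously differentiable and $D|P_i''(D)|\le\rho|P_i'(D)|$ for a given rational $\rho\ge2$, then an $(h(\rho^2/4),\varepsilon)$-equilibrium can be computed efficiently. For polynomials of degree at most $r$, this gives the factor $O(r^4)$.*

At $\rho=2$ the factor in (b) is $1$, and the hypothesis is the curvature condition of [1].

**Theorem 4.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For all large $k$, computing a $(k^c,1/k)$-equilibrium is PPAD-hard, even with at most $k$ firms per market and concave polynomial prices of degree at most $k$.*

*(b) For concave prices and $n$ firms, computing an $(n^c,1/n)$-equilibrium is PPAD-hard.*

The games in Theorems 2 and 4 are concave, so they have exact pure equilibria [17].

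## 2 Notations

Let $\mathcal F$ be the set of $n$ firms and $\mathcal M$ the set of markets. There is an edge $(i,j)$ if firm $j$ has access to market $i$, and $q_{ij}\ge0$ is the quantity sold on that edge. Firm $j$ chooses its vector $q_j=(q_{ij})_i$ from a polytope $K_j$ containing $0$. The supply in market $i$ is $D_i=\sum_j q_{ij}$, and its largest feasible value is $U_i$. The price $P_i$ is continuous and nonincreasing on $[0,U_i]$, and all assumptions on prices refer to this interval. The cost $c_j$ is convex, with $c_j(0)=0$. The profit of firm $j$ is
$$\pi_j(\mathbf q)=\sum_i q_{ij}P_i(D_i)-c_j(q_j).$$
Let $\pi_j^*(\mathbf q)=\max_{q_j'\in K_j}\pi_j(q_j',\mathbf q_{-j})$, which is nonnegative. The profile $\mathbf q$ is an $(\alpha,\varepsilon)$-equilibrium if
$$\pi_j^*(\mathbf q)\le\alpha\big(\pi_j(\mathbf q)+\varepsilon\big)\qquad\text{for all }j\in\mathcal F.\tag{1}$$
This condition becomes weaker as $\alpha$ or $\varepsilon$ grows.

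In computational statements, all data are rational. Each $K_j$ is given by linear inequalities. Each price is piecewise polynomial, with all coefficients listed. Each cost is a convex quadratic plus a maximum of affine functions.

## 3 Cournot competition and approximate potentials

All our algorithms follow one plan. We subtract a markup from each price and let the firms treat the resulting numbers as fixed. We first give a condition on a single edge under which this yields an approximate equilibrium. We then choose markups that satisfy it and come from a concave potential.

**Definition 1.** A *markup rule* assigns a number $\mu_{ij}(\mathbf q)\ge0$ to each profile and edge. Write $T_{ij}(\mathbf q)=P_i(D_i)-\mu_{ij}(\mathbf q)$ and $T_j=(T_{ij})_i$.

- The rule is *monotone* if $(T(\mathbf q)-T(\mathbf q'))\cdot(\mathbf q-\mathbf q')\le0$ for all profiles $\mathbf q,\mathbf q'$.
- The rule is *$\alpha$-safe* if, for every profile, every edge $(i,j)$, and every feasible quantity $x$ on that edge,
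$$x\big(P_i(D_i-q_{ij}+x)-T_{ij}\big)\le\alpha\,q_{ij}\mu_{ij}.\tag{2}$$
- A profile $\mathbf q$ is *$\varepsilon$-stable* if, for all $j$ and $q_j'\in K_j$,
$$T_j(\mathbf q)\cdot q_j'-c_j(q_j')\le T_j(\mathbf q)\cdot q_j-c_j(q_j)+\varepsilon.$$

**Lemma 1.** *For an $\alpha$-safe rule with $\alpha\ge1$, every $\varepsilon$-stable profile is an $(\alpha,\varepsilon)$-equilibrium.*

*Proof.* Let $s=T_j\cdot q_j-c_j(q_j)$, so that $\pi_j=\sum_iq_{ij}\mu_{ij}+s$. Stability with $q_j'=0$ gives $s\ge-\varepsilon$. A deviation to $q_j'$ earns
$$\sum_i q'_{ij}\big(P_i(D_i-q_{ij}+q'_{ij})-T_{ij}\big)+\big(T_j\cdot q_j'-c_j(q_j')\big)\le\alpha\sum_iq_{ij}\mu_{ij}+(s+\varepsilon).$$
Since $s+\varepsilon\ge0$, this is at most $\alpha(\pi_j+\varepsilon)$. ∎

We use the following special case of a theorem of Anagnostides, Farina, Sandholm and Zhang [2]. Let $X$ be a rational polytope. Let $F$ be a map on $X$ that can be evaluated in polynomial time, has norm and Lipschitz constant at most $\Lambda$, and satisfies $(F(x)-F(x'))\cdot(x-x')\ge0$. Then a point $x\in X$ with $F(x)\cdot(x'-x)\ge-\varepsilon$ for all $x'\in X$ can be computed in time polynomial in the input size, $\log\Lambda$ and $\log(1/\varepsilon)$.

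**Lemma 2.** *Suppose that a rule is monotone, that $T$ can be evaluated in polynomial time, and that its norm and Lipschitz constant have bounds of polynomial bit length. Then an $\varepsilon$-stable profile can be computed efficiently.*

*Proof.* Write $c_j=Q_j+R_j$, with $Q_j$ convex quadratic and $R_j$ a maximum of affine functions. Let $X$ consist of the pairs $(\mathbf q,\zeta)$ with $q_j\in K_j$ and $R_j(q_j)\le\zeta_j\le Z$, where $Z$ exceeds all values of the $R_j$. Apply the theorem to the map with components $\nabla Q_j(q_j)-T_j(\mathbf q)$ for $q_j$ and $1$ for $\zeta_j$. Changing only $(q_j,\zeta_j)$, to $(q_j',R_j(q_j'))$, gives
$$T_j\cdot(q_j'-q_j)\le\nabla Q_j(q_j)\cdot(q_j'-q_j)+R_j(q_j')-\zeta_j+\varepsilon\le c_j(q_j')-c_j(q_j)+\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Let the difference quotients of $P_i$ lie in $[-\kappa\beta_i,-\beta_i]$. Put $w_i=\sqrt\kappa\,\beta_i$ and $\mu_{ij}=w_iq_{ij}$. Then $T$ is the gradient of
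$$\Psi(\mathbf q)=\sum_{i\in\mathcal M}\Big[\int_0^{D_i}P_i(s)\,ds-\frac{w_i}{2}\sum_jq_{ij}^2\Big].$$
This function is concave because the prices are nonincreasing. Hence the rule is monotone. By the first-order condition, a maximizer of the potential $\Psi-\sum_jc_j$ is $0$-stable.

To check (2), drop the indices. Let $\beta'=\beta$ if $x\ge q$, and $\beta'=\kappa\beta$ if $x<q$. In both cases $P(D-q+x)\le P(D)-\beta'(x-q)$. The left side of (2) is therefore at most
$$x\big((w+\beta')q-\beta'x\big)\le\frac{(w+\beta')^2q^2}{4\beta'}=h(w/\beta')\,wq^2=h(\sqrt\kappa)\,q\mu.$$
So the rule is $\alpha^*(\kappa)$-safe, and Lemmas 1 and 2 apply.

If $\sqrt\kappa$ is irrational, the algorithm uses a slightly larger rational number and accuracy $\varepsilon/2$. Profits have a bound of polynomial bit length, so polynomially many digits make the extra loss at most $\varepsilon/2$. ∎

## 4 Finding approximate equilibria for general concave prices

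We now prove Theorem 3 by giving two further markup rules. Both are defined market by market, so we fix one market and omit its index.

**Assumptions.** In this section $P$ is concave and nonincreasing.

### 4.1 The serial potential

*Proof of Theorem 3(a).* Extend $P$ beyond $U$ along its last tangent. We may assume that $P'$ is Lipschitz. Otherwise replace $P(D)$ by its average over $[D,D+\tau]$. The average is again concave, nonincreasing and piecewise polynomial, and its derivative is Lipschitz. A value of $\tau$ with polynomially many bits changes all profits by at most $\varepsilon/4$, so it suffices to solve the smoothed game with accuracy $\varepsilon/2$.

For $s\ge0$, let $\phi(s)=\sum_l\max\{q_l,s\}$, where $l$ runs over the firms of the market. This is the supply after every quantity below $s$ has been raised to $s$. Define
$$\Psi(\mathbf q)=\int_0^DP(s)\,ds+\int_0^UP(\phi(s))\,ds.$$
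For each $s$, the supply $\phi(s)$ is convex in $\mathbf q$. Since $P$ is concave and nonincreasing, $\Psi$ is concave. Its partial derivatives are $P(D)-\mu_j$, where
$$\mu_j=\int_0^{q_j}|P'(\phi(s))|\,ds.$$
This rule is therefore monotone. It is Lipschitz, and it can be evaluated exactly because $\phi$ is piecewise linear. Thus Lemma 2 applies, and it remains to show that the rule is $k$-safe.

Write $q=q_j$ and $\mu=\mu_j$. If $q=0$, then $\mu=0$ and (2) is clear. Otherwise, for $s\le q$ we have $D\le\phi(s)\le D+(k-1)s$. Since $|P'|$ is nondecreasing,
$$q|P'(D)|\le\mu\le\frac{P(D)-P(D+(k-1)q)}{k-1}.\tag{3}$$
The left side of (2) is $x\big(\mu+P(D-q+x)-P(D)\big)$. There are three cases.

- If $x\le q$, concavity and the first inequality in (3) bound it by $x\mu(2-x/q)\le q\mu$.
- If $q\le x\le kq$, it is at most $x\mu\le kq\mu$.
- If $x\ge kq$, the second inequality in (3) shows that it is nonpositive.

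Lemma 1 completes the proof. ∎

### 4.2 Prices of bounded curvature

*Proof of Theorem 3(b).* Let $\theta=4/\rho^2$, $\beta(D)=-P'(D)$ and $\mu_j=\theta\beta(D)q_j$. By concavity, $P(D-q+x)\le P(D)-\beta\cdot(x-q)$ for all feasible $x$. Hence the left side of (2) is at most
$$\beta x\big((1+\theta)q-x\big)\le h(\theta)\,q\mu.$$
Since $h(\theta)=h(\rho^2/4)$, the rule is safe with the required factor.

For monotonicity, take a direction $\xi$ and let $S=\sum_j\xi_j$. The Jacobian of $-T$ has the quadratic form
$$\beta S^2+\theta\beta\|\xi\|^2+\theta\beta'(D)\,S\sum_jq_j\xi_j.$$
We have $|\beta'(D)\sum_jq_j\xi_j|\le D\beta'(D)\|\xi\|\le\rho\beta\|\xi\|$ and $\theta\rho=2\sqrt\theta$. So the form is at least $\beta(|S|-\sqrt\theta\|\xi\|)^2\ge0$, and Lemmas 1 and 2 apply.

Finally, let $P$ be a polynomial of degree at most $r$. On $[0,D]$, the polynomial $\beta$ takes values in $[0,\beta(D)]$. Markov's inequality for polynomials, applied to $\beta-\beta(D)/2$ on this interval, gives $D\beta'(D)\le(r-1)^2\beta(D)$. We may therefore take $\rho=\max\{2,(r-1)^2\}$. ∎

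## 5 Hardness below the threshold

In this section we prove Theorems 2 and 4. Each gate of our reduction has a market with a kinked price. Many small firms hold its supply on the flat or the steep part, according to the inputs of the gate. A group of larger firms, the *sensors*, sells there at a margin close to $1$. As in Scenario 3, their quantities reveal the slope. The small firms make up whatever the sensors do not supply, and in doing so they deliver a by-product to an output market. The two groups deliver identical amounts per unit to the input markets, so replacing one by the other does not disturb the inputs. Taking enough sensors therefore gives any amplification we need.

### 5.1 The reduction

**The source problem.** An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following conditions.

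- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [9]. We may assume that each node is an input of at most one gate, since a tree of PURIFY gates supplies copies that agree with the node whenever its value is in $\{0,1\}$.

**Parameters.** By decreasing $\kappa$ and increasing $\alpha$ slightly, we may assume that $\kappa$ is rational and that $\alpha=h(t)$ for a rational $t$ with $1\le t<\sqrt\kappa$. Define
$$g=\frac1t-\frac t\kappa,\qquad \bar x=\frac12\Big(\frac1t+\frac t\kappa\Big).$$
Both lie in $(0,1)$. The inequality $g>0$ is our only use of $\alpha<\alpha^*(\kappa)$. Set
$$L=\frac{36\kappa}{g},\qquad\delta=\frac{g^2}{448\alpha},\qquad\eta=\frac{\delta}{L+1},\qquad N=\Big\lceil\frac L{\eta^2}\Big\rceil,\qquad\lambda=\frac{L}{\eta N},$$
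$$\sigma=\frac{\delta}{8\kappa},\qquad N'=\Big\lceil\frac{12\alpha N}{\sigma}\Big\rceil,\qquad\varepsilon_0=\frac{\delta}{\alpha N'}.$$
These numbers and their reciprocals are bounded by a fixed polynomial in $\kappa$ and $1/g$. We will use $\lambda\le\eta\le\delta\le1/448$ and $N>3L+4$.

**Inverters.** We rewrite the circuit so that every node $v$ has a set $I(v)$ of one or two inputs and a threshold $a_v\in\{2\kappa,6\kappa\}$.

- The output of a NOR gate keeps its two inputs and has threshold $2\kappa$.
- For a PURIFY gate with input $u$ and outputs $v_1,v_2$, add nodes $u_1,u_2$. Both have the single input $u$, and their thresholds are $2\kappa$ and $6\kappa$, respectively. Put $I(v_1)=\{u_1\}$, $I(v_2)=\{u_2\}$ and $a_{v_1}=a_{v_2}=2\kappa$.

The set $O(v)=\{v':v\in I(v')\}$ has at most two elements.

**The bundle game.** We first construct an auxiliary game in which prices and costs may be negative. Each firm has a *bundle* $b=(b_i)$ and a *unit cost* $\gamma$. It chooses an *activity* $x\in[0,1]$, sells $xb_i$ in market $i$, and pays $x\gamma$. Its profit is $x$ times its *margin* $\sum_ib_iP_i(D_i)-\gamma$.

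A *fringe* of type $(b,\gamma)$ consists of $N'$ firms, each with bundle $\sigma b$ and unit cost $\sigma\gamma$. The margin of the fringe is $\sum_ib_iP_i(D_i)-\gamma$. Its *volume* is $\sigma$ times the sum of its activities, so a fringe of volume $z$ sells $zb$.

Each node $v$ has two markets, $G_v$ and $H_v$, with prices
$$P_{G_v}(D)=-\max\{D-2N,\ \kappa(D-2N)\},\qquad P_{H_v}(D)=-\lambda(D-B_v),$$
where $B_v=\eta N(2-\bar x)+2N|O(v)|$. It also has three groups of firms.

| Group | Bundle | Unit cost |
|---|---|---|
| $N$ sensors | $1$ in $G_v$; $1$ in $H_u$ for each $u\in I(v)$ | $-a_v-1$ |
| A filling fringe | $1$ in $G_v$; $1$ in $H_u$ for each $u\in I(v)$; $\eta$ in $H_v$ | $-a_v$ |
| A capping fringe | $1$ in $H_v$ | $0$ |

Each firm has at most four markets, and each market has at most $6N'$ firms.

### 5.2 Proof of correctness

Fix an $(\alpha,\varepsilon_0)$-equilibrium of the bundle game. For a node $v$, let $X_v$ be the total activity of its sensors. Let $z_v$ and $z'_v$ be the volumes of its filling and capping fringes. Define
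$$e_v=X_v+z_v-2N,\qquad\ell_v=\max\{e_v,\kappa e_v\},\qquad y_v=-P_{H_v},\qquad Y_v=\sum_{u\in I(v)}y_u.$$
The price in $G_v$ is $-\ell_v$, and $y_v$ will encode the value of $v$. The capping fringe has margin $-y_v$. The filling fringe has margin
$$m_v=a_v-\ell_v-Y_v-\eta y_v.\tag{4}$$
The supply in $H_v$ is $z'_v+\eta z_v+\sum_{v'\in O(v)}(2N+e_{v'})$. Substituting $z_v=2N+e_v-X_v$ and $\lambda\eta N=L$ gives
$$y_v=L\Big(\bar x-\frac{X_v}N\Big)+\lambda\Big(z'_v+\eta e_v+\sum_{v'\in O(v)}e_{v'}\Big).\tag{5}$$

Lemma 3 says that a fringe behaves competitively, and Lemma 4 deduces that the fringes control the prices. Lemma 5 is the quantitative form of Scenario 3. Lemma 6 concludes that each node is an inverter, and Lemma 7 turns the bundle game into an instance of NCC. Their proofs are in the Appendix.

**Lemma 3.** *A fringe with margin below $-\delta$ has volume at most $1$. A fringe with margin above $\delta$ has volume at least $6N$.*

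**Lemma 4.** *Every node satisfies $-\delta\le y_v\le L+1$, $|m_v|\le\delta$ and $|e_v|\le3(L+1)$.*

**Lemma 5.** *If $Y_v\ge a_v+\frac32\kappa$, every sensor of $v$ has activity at least $\bar x+g/4$. If $Y_v\le a_v-\frac32\kappa$, every sensor of $v$ has activity at most $\bar x-g/4$.*

**Lemma 6.** *If $Y_v\ge a_v+\frac32\kappa$, then $y_v\le\delta$. If $Y_v\le a_v-\frac32\kappa$, then $y_v\ge8\kappa$.*

**Lemma 7.** *There is an NCC instance on the graph of the bundle game that satisfies conditions 1–3 of Theorem 2, and each of whose $(\alpha,\varepsilon_0/4)$-equilibria yields an $(\alpha,\varepsilon_0)$-equilibrium of the bundle game. Its prices can be taken piecewise linear with at most two pieces, or polynomial of degree $\mathrm{poly}(\kappa,1/g)$. The construction and the decoding take polynomial time.*

*Proof of Theorem 2.* By Lemma 7, it suffices to decode an $(\alpha,\varepsilon_0)$-equilibrium of the bundle game. Give node $v$ the value $0$ if $y_v\le\delta$, the value $1$ if $y_v\ge8\kappa$, and the value $\bot$ otherwise.

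If all inputs of $v$ have value $0$, then $Y_v\le2\delta\le a_v-\frac32\kappa$, so $v$ has value $1$ by Lemma 6. If some input has value $1$, then Lemma 4 gives $Y_v\ge8\kappa-\delta\ge a_v+\frac32\kappa$, so $v$ has value $0$. Hence the NOR gates are satisfied, and a PURIFY gate copies an input in $\{0,1\}$ to both outputs.

Now consider a PURIFY gate with an arbitrary input $u$. If $y_u\ge4\kappa$, Lemma 6 gives $u_1$ the value $0$, so $v_1$ has value $1$. If $y_u<4\kappa$, it gives $u_2$ the value $1$, so $v_2$ has value $0$. Thus we have a solution of the Pure-Circuit instance. ∎

*Proof of Theorem 4.* Take an integer $t\ge16$ and let $\kappa=2t^2$. Then $g=1/(2t)$ and $\alpha=h(t)\ge t/4\ge\sqrt t$. For some absolute integer $C$, the number of firms per market, the degree of the prices and $4/\varepsilon_0$ are all at most $t^C$. The reduction takes time polynomial in $t$ and the size of the circuit. Put $c=1/(2C+4)$.

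For (a), choose $t=\lfloor k^{1/C}\rfloor$. For large $k$ we have $k^c\le\sqrt t$ and $1/k\le\varepsilon_0/4$.

For (b), let $t$ be the larger of $16$ and the number of nodes. There are at most $2t\cdot t^C$ firms. Add monopolists in separate markets until $n=t^{C+2}$. Then $n^c=\sqrt t$ and $1/n\le\varepsilon_0/4$. ∎

## Appendix: Missing proofs of Section 5

*Proof of Lemma 3.* Let $m$ be the margin of the fringe. A member with activity $x$ earns $\sigma xm$.

Suppose $m<-\delta$. Condition (1) gives $\sigma xm\ge-\varepsilon_0$, so $\sigma x\le\varepsilon_0/\delta\le1/N'$. The volume is therefore at most $1$.

Suppose $m>\delta$. If the member raises its activity to $1$, the margin of the fringe falls by at most $\sigma(\kappa+3\lambda)\le2\kappa\sigma=\delta/4$. Hence (1) gives
$$\sigma(m-\delta/4)\le\alpha\sigma xm+\alpha\varepsilon_0.$$
Since $\alpha\varepsilon_0=\delta/N'\le\sigma\delta/4$, we obtain $\alpha xm\ge m-\delta/2\ge m/2$. So every member has $x\ge1/(2\alpha)$, and the volume is at least $\sigma N'/(2\alpha)\ge6N$. ∎

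*Proof of Lemma 4.* Each step below is established for all nodes before the next one is used.

*Step 1: $y_v\ge-\delta$.* Otherwise the capping fringe has margin above $\delta$, so $z'_v\ge6N\ge B_v$. The supply in $H_v$ is then at least $B_v$, and $y_v\ge0$, a contradiction.

*Step 2: $m_v\le\delta$.* Otherwise $z_v\ge6N$, so $\ell_v\ge4\kappa N$. By (4) and Step 1, $m_v\le6\kappa-4\kappa N+3\delta<0$, a contradiction.

*Step 3: $e_v\le7$.* Suppose $e_v>7$. Since $X_v\le N$, we have $z_v>1$, and so $m_v\ge-\delta$ by Lemma 3. By (4) and Step 1, $\kappa e_v=\ell_v\le6\kappa+4\delta\le7\kappa$, a contradiction.

*Step 4: $y_v\le L+1$.* If $y_v>\delta$, then $z'_v\le1$ by Lemma 3. Now (5) and Step 3 give $y_v\le L+22\lambda\le L+1$.

*Step 5: $e_v\ge-3(L+1)$.* By (4) and Steps 2 and 4,
$$\ell_v\ge a_v-\delta-3(L+1)\ge-3(L+1).$$
Moreover, $e_v=\ell_v$ whenever $e_v<0$.

*Step 6: $m_v\ge-\delta$.* We have $z_v=2N+e_v-X_v\ge N-3(L+1)>1$, so Lemma 3 applies. ∎

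*Proof of Lemma 5.* The margin of a sensor is
$$m=1+a_v-\ell_v-Y_v=1+m_v+\eta y_v.$$
By Lemma 4, $|m-1|\le2\delta$. Equivalently, $|\ell_v-(a_v-Y_v)|\le2\delta$.

In the first case of the lemma, $\ell_v\le-\kappa$, so $e_v\le-1$; put $\beta=1$. In the second case, $\ell_v\ge\kappa$, so $e_v\ge1$; put $\beta=\kappa$. One sensor can change the supply by at most $1$. In both cases, therefore, the price of $G_v$ has slope $-\beta$ over its whole range of deviations.

Let the sensor have activity $x$, so that its profit is at most $x+2\delta$. The activity $x'=(1+\beta x)/(2\beta)$ lies in $[0,1]$ and earns
$$x'\Big(m-\big(\beta+|I(v)|\lambda\big)(x'-x)\Big)\ge x'\big(1-\beta(x'-x)\big)-4\delta=\frac{(1+\beta x)^2}{4\beta}-4\delta.$$
We have $4\alpha=t+2+1/t$ and $\alpha\varepsilon_0\le\delta$. Condition (1) thus yields
$$\frac{(\beta x-t)(\beta x-1/t)}{4\beta}=\frac{(1+\beta x)^2}{4\beta}-\alpha x\le4\delta+2\alpha\delta+\delta\le7\alpha\delta=\frac{g^2}{64}.\tag{6}$$

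If $\beta=1$ and $x<1/t-g/4$, both factors in the numerator on the left are below $-g/4$, contradicting (6). So in the first case $x\ge1/t-g/4=\bar x+g/4$.

If $\beta=\kappa$ and $x>t/\kappa+g/4$, both factors exceed $\kappa g/4$, again contradicting (6). So in the second case $x\le t/\kappa+g/4=\bar x-g/4$. ∎

*Proof of Lemma 6.* By Lemma 4, the terms of (5) that involve $e_v$ and $e_{v'}$ have total absolute value at most $9\lambda(L+1)\le9\delta\le1/2$. Also, $Lg/4=9\kappa$.

In the first case, Lemma 5 gives $y_v\le-9\kappa+\lambda z'_v+1/2$. If $y_v>\delta$, then $z'_v\le1$ by Lemma 3, and the right side is negative, a contradiction.

In the second case, Lemma 5 gives $y_v\ge9\kappa-1/2\ge8\kappa$. ∎

*Proof of Lemma 7.* Let $\Gamma=6\kappa N'$. In the bundle game, $\Gamma$ bounds the number of firms per market and the absolute values of all slopes, feasible prices and unit costs. Put $A=108\Gamma^3/\varepsilon_0$.

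In the NCC instance, market $i$ has the positive price $A+P_i$. A firm with bundle $b$ and unit cost $\gamma$ has access to the markets with $b_i>0$. Its strategy set is the box $\prod_i[0,b_i]$, and its cost is
$$c(q)=\Big(\gamma+A\sum_ib_i\Big)\max_i\frac{q_i}{b_i}.$$
The coefficient is positive, since $|\gamma|\le7\kappa\sum_ib_i$ for every firm. So the cost is convex, nondecreasing and piecewise linear, and $c(0)=0$.

Take an $(\alpha,\varepsilon_0/2)$-equilibrium of this instance. For each firm, define its activity $x=\max_iq_i/b_i$ and its unsold output $\omega=\sum_i(xb_i-q_i)\ge0$. Its profit is
$$\sum_iq_iP_i(D_i)-\gamma x-A\omega\le5\Gamma-A\omega.$$
By (1), the profit is at least $-1$, so $\omega\le6\Gamma/A$.

Now play these activities in the bundle game. Each supply changes by at most $6\Gamma^2/A$, and so each $P_i$ changes by at most $6\Gamma^3/A$. There are two consequences.

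- A firm's profit in the bundle game is at least its NCC profit minus $30\Gamma^3/A$.
- A deviation to $x'$ in the bundle game earns at most $24\Gamma^3/A$ more than the deviation to $x'b$ in the NCC instance.

Since $54\Gamma^3/A=\varepsilon_0/2$, the activities form an $(\alpha,\varepsilon_0)$-equilibrium of the bundle game. This proves the piecewise linear version.

For the polynomial version, replace the price of each $G_v$ by its Bernstein polynomial of degree $r$ on the feasible range $[0,U]$, where $U\le6N'$. Bernstein approximation preserves positivity, concavity and bounds on the slope. For a $\kappa$-Lipschitz function, its error is at most $\kappa U/(2\sqrt r)\le\Gamma/(2\sqrt r)$. Choose $r=\lceil(4\Gamma/\varepsilon_0)^2\rceil$. Each firm sells at most one unit in total in the markets $G_v$, so every profit changes by at most $\varepsilon_0/8$. An $(\alpha,\varepsilon_0/4)$-equilibrium of the polynomial instance is therefore an $(\alpha,\varepsilon_0/2)$-equilibrium of the piecewise linear one. ∎
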